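# Sharp Generalization Rates for Stable Measure-Valued Transformers of Large Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akman, Saldi and Yüksel bound the excess risk of a measure-valued Transformer by combining Lipschitz stability with Wasserstein concentration. We determine how far their bound can be improved. Consider $K$ training sequences of $N$ tokens from a $q$-dimensional cube, with $Nq\ge3$, and $T\ge CK^6$ layers of width $q+3$ and Lipschitz constant $\gamma\ge1$. For an explicit compact set of weights, the minimax excess risk is of order

$$\min\Big\{1,\ \gamma^T\big(\min\{N,\log K\}\,K^{1/N}\big)^{-1/q}\Big\},$$

with constants depending only on the width. For noiseless labels it is the square of this quantity. In particular, Transformers of width four with non-expansive layers can require $e^{c/\varepsilon}$ samples to reach excess risk $\varepsilon$. The lower bound rests on a non-expansive control that moves one sequence while keeping exponentially many others almost fixed, using a single pooled coordinate.

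**Key words.** Transformers, minimax lower bounds, non-expansive maps, Wasserstein distance, distributionally robust control

**MSC codes.** 68T07, 62C20, 49Q22, 47H09

## 1. Introduction

Akman, Saldi and Yüksel [1] study generalization in the control model of [2], where the state of a Transformer is the empirical measure of its tokens. The statistical term in their main bound [1, Theorem 4.4] has two factors. One is proportional to $\max\{1,L_\Phi^T\}$, where $L_\Phi$ is the Lipschitz constant of a layer. The other controls a Wasserstein distance between laws on a space of measures.

When $L_\Phi=1$, this term does not depend on the depth. However, it is small only if the sample is as large as a quantized space of probability measures. The argument treats the loss as an arbitrary Lipschitz function, so this requirement might be an artifact of the proof. *Does a narrow Transformer with non-expansive layers generalize better than an arbitrary Lipschitz function of its input measure?*

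We show that, in the worst case and at large depth, it does not. The concentration factor can be reduced to

$$\varepsilon_{N,K}:=\big(\min\{N,\log K\}\,K^{1/N}\big)^{-1/q},\tag{1.1}$$

and then no training rule improves the bound by more than a constant.

The difficulty is in the lower bound. A non-expansive network never recovers distance that it has lost, and copying a token into spare coordinates requires shrinking it. Moreover, all tokens pass through the same weights, and the width does not grow with $N$. We must nevertheless address exponentially many sequences individually. We do so by alternating token-wise projections with a centering step. For every sequence except the addressed one, these layers have a common fixed point arbitrarily close by.

### 1.1. Related Work

**Generalization bounds.** Golowich, Rakhlin and Shamir [8] obtain depth-independent bounds for feed-forward networks under Frobenius or Schatten norm constraints. For Transformers, the norm-based bounds of [4, 13] depend weakly or not at all on $N$, but grow with the depth. Yang, Srebro and Li [16] give tight VC bounds, which impose no stability constraint. Furuya, de Hoop and Peyré [5] prove a logarithmic upper bound for causal Transformers of growing size, and leave a matching generalization lower bound open in their setting.

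**Lipschitz functions of measures.** Catalano and Lavenant [3] show that empirical laws of random measures can converge more slowly than any power of $K$ in the nested Wasserstein distance. Logarithmic rates also occur in functional regression [10]. These lower bounds use full nonparametric classes of functions. Our upper bound follows the classical entropy method of Kolmogorov–Tikhomirov and Dudley, as used in [14], together with the dyadic transport estimate found in [15].

**Lipschitz-constrained architectures.** Furuya, Murari and Schönlieb [6] prove universality for Lipschitz Transformers. Their width is unrestricted, their input and output maps are unconstrained, and their layers need not be non-expansive in the measure. The fixed-width networks of [11] use block norm constraints that allow Euclidean expansion.

Closest to our construction is Goujon's universality theorem [9] for ReLU networks with spectral norms at most one; see also [12]. Many small steps, epigraphs, and half-space projections realized as layers all appear in [9]. Those results concern a single vector, which is the case $N=1$, and applying them to a flattened sequence requires width at least $Nq$. What is new here is the control of whole sequences through one mean, with a width and a margin constant that do not depend on $N$.

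### 1.2. Our contributions

**(I) Interpolation by non-expansive Transformers.** At width $q+3$, sequences that are $h$-separated in the Chamfer sense can be given arbitrary signs with margin $h/32$ (Theorem 4.2).

**(II) The minimax rate.** We prove an upper bound for every stable action set (Theorem 3.3) and a matching lower bound for all training rules (Theorem 5.2). They agree up to constants simultaneously in $N$, $K$ and $\gamma^T$. Strictly contractive layers instead admit the depth-free bound $O(K^{-1/2})$ (Proposition 5.4).

**(III) The robust radius.** A Wasserstein ball that certifies the risk of all weight trajectories can require a radius of order at least $\varepsilon_{N,K}$ (Corollary 6.1).

### 1.3. Notation

- $\mathrm S=[-1,1]^d$ is the state space, and $\mathrm S_q=[-1,1]^q\times\{0\}^{d-q}$ is the set of input tokens.
- For $X=(\xi_1,\dots,\xi_N)$, we write $\|X\|^2=\frac1N\sum_i|\xi_i|^2$, where $|\cdot|$ is Euclidean.
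- $W_2(X,X')=\min_\pi\|X-\pi X'\|$, where $\pi$ ranges over permutations of the tokens.
- $[t]$ is the sequence whose tokens all equal $te_d$.
- Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$.

Throughout, $K\ge3$ and $Nq\ge3$.

## 2. The Model

### 2.1. Dynamics and risk

As in [1], a layer with weights $U=(\mathsf W,\mathsf A,\mathsf b,\mathsf Q,\mathsf K,\mathsf V)$ is the map

$$F_U(X)_i=\mathsf W\sigma(\mathsf A\xi_i+\mathsf b)+\sum_{j=1}^N\frac{e^{\beta\langle \mathsf Q\xi_i,\mathsf K\xi_j\rangle}}{\sum_{k}e^{\beta\langle \mathsf Q\xi_i,\mathsf K\xi_k\rangle}}\,\mathsf V\xi_j .$$

The weights range over a compact action set $\mathbb U$ whose layers map $\mathrm S^N$ into itself. For $\underline U\in\mathbb U^T$, let $F_{\underline U}$ be the composition of the layers. It commutes with permutations, so equal tokens stay equal.

Let $\mu_X=\frac1N\sum_i\delta_{(i/N,\xi_i)}$. Fix $\lambda>0$, and let $W_{2,\lambda}$ be the quadratic Wasserstein distance for the squared cost $|\xi-\xi'|^2+\lambda|p-p'|^2$. For a law $\mathbb P$ on $\mathrm S_q^N\times\mathrm S^N$, the value function of [1] is

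$$V(\mathbb P,\underline U)=\mathbb E_{(X,Y)\sim\mathbb P}\,W_{2,\lambda}\big(\mu_{F_{\underline U}(X)},\mu_Y\big)^2 .$$

Since $W_{2,\lambda}(\mu_X,\mu_Y)\le\|X-Y\|\le2\sqrt d$, the loss is at most $4d$ and is $4\sqrt d$-Lipschitz in the output. Also,

$$W_{2,\lambda}(\mu_X,\mu_{[t]})=\|X-[t]\|,\tag{2.1}$$

because here the spatial cost does not depend on the coupling.

Let $\mathbb P_K$ be the empirical law of $K$ independent samples. The minimax excess risk is

$$\mathfrak R=\inf_{\widehat U}\sup_{\mathbb P}\ \mathbb E\Big[V(\mathbb P,\widehat U)-\min_{\underline U\in\mathbb U^T}V(\mathbb P,\underline U)\Big].$$

The infimum is over all possibly randomized rules with values in $\mathbb U^T$. These include the quantized and the robust minimizers of [1]. We write $\mathfrak R_0$ when the supremum is restricted to *noiseless* laws, for which $Y=F_{\underline U}(X)$ almost surely for some $\underline U\in\mathbb U^T$.

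### 2.2. Stable action sets

Call $\mathbb U$ *$\gamma$-stable* if each $F_U$ is $\gamma$-Lipschitz on $(\mathrm S^N,\|\cdot\|)$.

For the lower bounds, $\sigma$ clips each coordinate to $[-1,1]$. Write a token as $\xi=(x,y,z)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$. For $\gamma\ge1$, let $\mathbb U_\gamma$ consist of:

- **(F)** the token-wise layers $\xi\mapsto\sigma(\mathsf A\xi+\mathsf b)$ with $\|\mathsf A\|_{\rm op}\le\gamma$ and $|\mathsf b|\le1$;
- **(A)** one attention layer, which keeps $x_i,z_i$ and replaces $y_i$ by $\frac12\sigma(2y_i)-\frac1{2N}\sum_jy_j$.

Layer (A) has $\mathsf Q=\mathsf K=0$. The set $\mathbb U_\gamma$ is compact, does not depend on $N,K,T$, and preserves $\mathrm S^N$. Since $\sigma(t)=(t+1)_+-(t-1)_+-1$, the same layers are available with ReLU and $2d+1$ hidden units.

Let $L_\Phi$ be the best $W_{2,\lambda}$-Lipschitz constant of the layers acting on measures, as in [1, Lemma 2.4].

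**Lemma 2.1.** *Every action set is $L_\Phi$-stable. For $\mathbb U_\gamma$ we have $L_\Phi\le\gamma$.*

*Proof.* Some optimal coupling of $\mu_X$ and $\mu_{X'}$ is a permutation, and every nontrivial permutation costs at least $\lambda/N^3$. Hence $W_{2,\lambda}(\mu_X,\mu_{X'})=\|X-X'\|$ for nearby sequences. By continuity, $F_U$ is locally $L_\Phi$-Lipschitz. It is then globally so, as $\mathrm S^N$ is convex.

The second claim is immediate for (F). For (A), fix a coupling of two measures and regard $\Delta=y-y'$ as an element of its $L^2$ space. After the layer, the difference is $D\Delta-\frac12\mathbb E\Delta$ for some function $0\le D\le1$. The operator $D-\frac12\mathbb E$ is self-adjoint with spectrum in $[-\frac12,1]$, so its norm is at most one. The other coordinates and the positions do not change. ∎

## 3. Upper Bounds from Stability

In this section $q\le d$, and the activation plays no role. We first quantize the inputs at every dyadic scale. Put $\delta_j=5\sqrt d\,2^{-j}$ and $J_j=2^{jq}$.

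**Lemma 3.1.** *For each $j\ge0$ there is a $\delta_j$-net $\mathcal N_j$ of $(\mathrm S_q^N,W_2)$ whose members have at most $J_j$ distinct tokens. For a constant $C_1\ge1$,*

$$H_j:=\min\{N,J_j\}\,|\mathcal N_j|\le\min\Big\{e^{C_1J_j},\ C_1^N\big(1+(J_j/N)^N\big)\Big\}.$$

*Proof.* Move each token to the center of its dyadic cube of level $j$. This costs at most $\sqrt q\,2^{-j}$. For a rounded sequence, let $p_i$ be the vector of token frequencies in the $J_i$ cubes of level $i$.

Match two rounded sequences greedily inside cubes, from level $j$ up to level $0$. After level $i$, the unmatched fraction is $\frac12\|p_i-p_i'\|_1$. A cube of level $i-1$ has squared diameter $16q4^{-i}$. Therefore

$$W_2^2\le8q\sum_{i=1}^j4^{-i}\|p_i-p_i'\|_1 .$$

By the volume bound, the simplex of level $i$ splits into at most $(5\cdot8^{j-i})^{J_i}$ cells of $\ell^1$-diameter at most $8^{i-j}$. Rounded sequences that share a cell at every level are within $4\sqrt q\,2^{-j}$ of each other. Keeping one from each such class gives a $\delta_j$-net with

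$$\log|\mathcal N_j|\le\sum_{i\le j}J_i\log(5\cdot8^{j-i})\le CJ_j.$$

Counting multisets also gives $|\mathcal N_j|\le\binom{N+J_j-1}{N}\le e^N(1+J_j/N)^N$. Both estimates follow. ∎

**Lemma 3.2.** *There is $k\ge0$ such that*

$$2^{-k}+\sum_{j=0}^k2^{-j}\sqrt{H_j/K}\le C\varepsilon_{N,K}.$$

*Proof.* Suppose first that $K^{1/N}\le64C_1^3$, so that $\varepsilon_{N,K}\ge c(\log K)^{-1/q}$. Take the largest $k$ with $C_1J_k\le\frac12\log K$. If there is none, then $K$ is bounded and $k=0$ works. Otherwise $2^{-k}\le C(\log K)^{-1/q}$, and the sum is at most $2K^{-1/4}$.

If $K^{1/N}>64C_1^3$, take the largest $k$ with $C_1J_k\le NK^{1/N}$. Then $2^{-k}\le C\varepsilon_{N,K}$, and

$$\sqrt{H_j/K}\le(C_1^N/K)^{1/2}+2^{-(k-j)Nq/2}\qquad(j\le k).$$

The first term is at most $2^{-N}K^{-1/3}\le\varepsilon_{N,K}$. Since $Nq\ge3$, the second contributes at most $4\cdot2^{-k}$ to the sum. ∎

**Theorem 3.3.** *Let $\mathbb U$ be $\gamma$-stable with $\gamma\ge1$. For every $T$ and $\mathbb P$,*

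$$\mathbb E\sup_{\underline U\in\mathbb U^T}|V(\mathbb P_K,\underline U)-V(\mathbb P,\underline U)|\le C\min\{1,\gamma^T\varepsilon_{N,K}\}.$$

*A minimizer of $V(\mathbb P_K,\cdot)$ has expected excess risk at most twice this bound. If $\mathbb P$ is noiseless, its expected risk is at most $C\min\{1,\gamma^T\varepsilon_{N,K}\}^2$.*

*Proof.* Put $\Lambda=\gamma^T$. Since the loss is bounded, it suffices to prove the estimates with $\Lambda\varepsilon_{N,K}$ in place of the minimum.

**Step 1: Partitions.** Give the class of maps $F_{\underline U}$ the supremum distance on $\mathrm S_q^N$. We construct nested partitions $\mathcal Q_j$ into cells of diameter at most $3\Lambda\delta_j$, with $\mathcal Q_0$ trivial.

Fix a cell of $\mathcal Q_{j-1}$ and $X\in\mathcal N_j$. As $F$ ranges over the cell, the values $F(X)$ lie in a ball of radius $6\Lambda\delta_j$. Since equal tokens stay equal, they also lie in a subspace of dimension at most $d\min\{N,J_j\}$. They therefore split into at most $25^{d\min\{N,J_j\}}$ sets of diameter at most $\Lambda\delta_j$.

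Refine the cell in this way at every $X\in\mathcal N_j$. Equivariance and the Lipschitz bound give the required diameter, and $\log|\mathcal Q_j|\le4d\sum_{i\le j}H_i$.

**Step 2: Chaining.** Choose a representative of each cell. At level $j$ there are at most $|\mathcal Q_j|$ differences between the loss of a representative and that of its parent. Each is bounded by $C\Lambda2^{-j}$. By Hoeffding's maximal inequality, the expected supremum is at most

$$C\Lambda\Big(2^{-k}+\sum_{j=0}^k2^{-j}\sqrt{\log(2|\mathcal Q_j|)/K}\Big).$$

Use $\sqrt{\sum_iH_i}\le\sum_i\sqrt{H_i}$, exchange the sums, and apply Lemma 3.2. This proves the first two claims.

**Step 3: Noiseless labels.** The minimizer and the true map agree at the sampled inputs $X_1,\dots,X_K$. At a new input $X$, the loss is thus at most $4\Lambda^2D^2$, where $D=\min_lW_2(X,X_l)\le2\delta_0$.

Partition the inputs by their nearest member of $\mathcal N_j$. A cell of probability $p$ contains $X$ and no sample with probability $p(1-p)^K\le1/K$. Hence $\operatorname{Prob}\{D>2\delta_j\}\le H_j/K$, and Lemma 3.2 gives

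$$\mathbb ED^2\le4\delta_k^2+4\sum_{j=1}^k\delta_{j-1}^2H_j/K\le C\varepsilon_{N,K}^2 .\qquad∎$$

## 4. Interpolation by Non-Expansive Layers

From now on $d\ge q+3$. All layers in this section belong to $\mathbb U_1$. We begin with a version of the projection layer used in [9].

**Lemma 4.1.** *Let $|\nu|=1$ and $t\in[0,1]$. There are two layers of type (F) whose composition agrees, on the unit ball, with the projection onto $\{\xi:\langle\nu,\xi\rangle\le t\}$.*

*Proof.* Choose an orthogonal matrix $R$ with $R\nu=e_1$. Apply $\xi\mapsto\sigma(R\xi+(1-t)e_1)$ and then $\xi\mapsto\sigma(R^\top\xi-(1-t)\nu)$. On the unit ball, the first clipping only replaces $\langle\nu,\xi\rangle$ by $\min\{\langle\nu,\xi\rangle,t\}$. The projected point stays in the unit ball, so the second clipping is inactive. ∎

Define the one-sided Chamfer distance by

$$\operatorname{Ch}(X,X')^2=\frac1N\sum_i\min_j|\xi_i-\xi_j'|^2 .$$

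**Theorem 4.2.** *Let $h\in(0,1]$ and $n\in\mathbb N$. Suppose that $X^1,\dots,X^M\in\mathrm S_q^N$ satisfy:*

- *(a) all their tokens have norm at most $\frac12$, and any two of these tokens are equal or at least $h$ apart;*
- *(b) each token value in $X^u$ occurs there at least $N/(2n)$ times;*
- *(c) $\operatorname{Ch}(X^u,X^w)\ge h$ whenever $u\ne w$.*

*Then for every $f\in\{\pm1\}^M$ there are $T_0\le Cn^2M^3h^{-8}\log(2nM/h)$ and $\underline U\in\mathbb U_1^{T_0}$ such that*

$$F_{\underline U}(X^u)=[f_uh/32]\qquad(u=1,\dots,M).$$

We place all tokens on a sphere and shrink the sequences in turn, each by a small step. A step also moves the selected sequence in the $z$-direction according to its sign. The coordinate $y$ is a slack variable that protects the other sequences.

*Proof.* Set

$$I=\lceil8/h^2\rceil,\qquad\tau=\frac1{4I}\le\frac{h^2}{32},\qquad\eta=\frac{h}{64IM\sqrt{2n}},\qquad\theta_u=\frac{f_uh}4 .$$

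**Step 1: Moving the tokens to a sphere.** Translate every token by $\frac12e_{q+1}$. Its norm now lies in $[\frac12,\frac1{\sqrt2}]$. Let $a_i^u\in\mathbb R^{d-2}$ be the unit direction of token $i$ of sequence $u$, and let $\mathcal A_u=\{a_i^u:1\le i\le N\}$. By (b), $|\mathcal A_u|\le2n$.

The original token is recovered by $a\mapsto(a_1,\dots,a_q)/(2a_{q+1})$. On the convex set $\{|a|\le1,\ a_{q+1}\ge1/\sqrt2\}$, the derivative of this map has norm at most $|a|/(2a_{q+1}^2)\le1$. So directions are at least as far apart as the original tokens. By (a) and (c), for distinct directions $a,a'$ and for $u\neq w$,

$$\langle a,a'\rangle\le1-\frac{h^2}2,\qquad\frac1N\sum_i\max_{a\in\mathcal A_w}\langle a,a_i^u\rangle\le1-\frac{h^2}2 .\tag{4.1}$$

For $t=1-\tau,1-2\tau,\dots,\frac12$, project in turn onto the half-spaces $\{\langle a,x\rangle\le t\}$, $a\in\bigcup_u\mathcal A_u$. At the start of stage $t$, all norms are at most $t+\tau$. Since $(t+\tau)(1-h^2/2)\le t$, a token can be moved only by the half-space of its own direction. At the end, sequence $u$ equals $Z^u(\frac12)$, where

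$$Z^u(r)_i:=\big(ra_i^u,\ 0,\ \theta_u(\tfrac12-r)\big),\qquad\tfrac14\le r\le\tfrac12 .$$

**Step 2: The block that addresses one sequence.** Fix $w$ and $r\in[\frac14+\tau,\frac12]$. Write $\theta=\theta_w$ and $z^*=\theta(\frac12-r+\tau)$. For $a\in\mathcal A_w$, define

$$\ell_a(x,z)=\langle a,x\rangle-(r-\tau)-\theta(z-z^*),\qquad \mathcal H_a=\{(x,y,z):y\ge\eta\,\ell_a(x,z)\}.$$

The half-space $\mathcal H_a$ has outer normal $(\eta a,-1,-\eta\theta)$, of length at least one, and offset $\eta(r-\tau-\theta z^*)\in[0,1]$. So Lemma 4.1 applies to it.

A *sweep* applies the layers of Lemma 4.1 for each $\mathcal H_a$, $a\in\mathcal A_w$, followed by layer (A). Let $G_{w,r}$ consist of $\lceil4\eta^{-2}\log(1/\eta)\rceil$ sweeps. It is non-expansive on all of $\mathrm S^N$. We claim that

$$\|G_{w,r}Z^u(r')-Z^u(r')\|\le2\eta\qquad\big(u\ne w,\ r'\in\{r,r-\tau\}\big),\tag{4.2}$$

$$\|G_{w,r}Z^w(r)-Z^w(r-\tau)\|\le2\eta .\tag{4.3}$$

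We prove both by comparison with explicit orbits. Their tokens satisfy $|x|\le\frac12$, $|y|\le\eta\le\frac12$ and $|z|\le h/16$. On these orbits the projections are exact, and (A) subtracts half the mean of $y$.

**Step 3: The other sequences hardly move.** Let $u\ne w$, and let $g_i$ be the value of $\max_{a\in\mathcal A_w}\ell_a$ at token $i$ of $Z^u(r')$. By (4.1), the mean of these values satisfies

$$\bar g\le r'\Big(1-\frac{h^2}2\Big)-(r-\tau)+\frac h4\cdot\frac h8\le\tau-\frac{h^2}8+\frac{h^2}{32}<0 .$$

Also $|g_i-\bar g|\le2r'\le1$. Obtain $\widetilde Z$ from $Z^u(r')$ by setting $y_i=\eta(g_i-\bar g)$. Then $y_i\ge\eta g_i$, so every token of $\widetilde Z$ lies in every $\mathcal H_a$. The mean of $y$ is zero, so (A) fixes $\widetilde Z$ as well.

Thus $G_{w,r}\widetilde Z=\widetilde Z$ and $\|\widetilde Z-Z^u(r')\|\le\eta$. Non-expansiveness gives (4.2), regardless of the number of sweeps.

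**Step 4: The addressed sequence moves.** For $s\in[0,\tau]$, define

$$\widehat Z(s)_i=\Big((r-\tau+s)a_i^w,\ \tfrac12\eta(1+\theta^2)s,\ z^*-\theta s\Big).$$

At token $i$ we have $\ell_{a_i^w}=(1+\theta^2)s$. For any other $a\in\mathcal A_w$, (4.1) gives $\ell_a\le2\tau-h^2/8<0$. So the other half-spaces do not act on this token while $y\ge0$ and $(x,z)$ stays on the displayed segment.

The token violates its own constraint by $\frac12\eta(1+\theta^2)s$. The normal has squared length $1+\kappa$, where $\kappa=\eta^2(1+\theta^2)\le1$. The projection therefore moves $(x,z)$ along the segment to the parameter

$$s'=\Big(1-\frac{\kappa}{2(1+\kappa)}\Big)s\le(1-\eta^2/4)\,s,$$

and sets $y=\eta(1+\theta^2)s'$. After all projections of the sweep, every token has this same value of $y$, and (A) halves it. Hence one sweep maps $\widehat Z(s)$ exactly to $\widehat Z(s')$.

It follows that $G_{w,r}\widehat Z(\tau)=\widehat Z(s)$ for some $s\le\eta\tau$. Moreover,

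$$\|\widehat Z(\tau)-Z^w(r)\|\le\eta\tau,\qquad\|\widehat Z(s)-Z^w(r-\tau)\|\le2s .$$

The left side of (4.3) is thus at most $3\eta\tau\le2\eta$.

**Step 5: Concatenation.** For $r=\frac12,\frac12-\tau,\dots,\frac14+\tau$, apply $G_{1,r},\dots,G_{M,r}$. These $IM$ blocks are non-expansive, so the errors in (4.2) and (4.3) at most add up. Sequence $u$ ends within $2\eta IM=h/(32\sqrt{2n})$ of $Z^u(\frac14)$.

Equal input tokens have equal errors. By (b), each individual token is therefore within $h/32$ of its target. The target has $z=f_uh/16$, so every token satisfies $f_uz\ge h/32$. Now set $x$ and $y$ to zero with one layer, and project onto $\{z\le h/32\}$ and $\{-z\le h/32\}$. The result is exactly $[f_uh/32]$.

Step 1 uses $O(InM)$ layers. Each sweep uses at most $4n+1$ layers, and $\eta^{-2}=O(nM^2h^{-6})$. This gives the stated depth. ∎

## 5. Minimax Rates for the Base Model

We next construct inputs to which Theorem 4.2 applies. They come in close pairs, which will limit what a training rule can gain on the inputs it has seen.

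**Lemma 5.1.** *Let $n=\min\{N,\lceil\log K\rceil\}$. There are $h\le\frac18$ with $h\asymp\varepsilon_{N,K}$ and sequences $X^{k,\pm}$, $1\le k\le400K$, that together satisfy (a)–(c) and have $\|X^{k,+}-X^{k,-}\|=h$.*

*Proof.* Put $m=\lceil2(en)^{1/q}(800K)^{1/(nq)}\rceil$ and $\Gamma=\{0,\dots,m-1\}^q$. For $v,v'\in\Gamma^n$, let $D(v,v')=\sum_i\min_j|v_i-v_j'|^2$. Fix $v'$ and draw $v$ uniformly. Since $\sum_{l\in\mathbb Z}e^{-l^2}<2$, Markov's inequality gives

$$\operatorname{Prob}\{D(v,v')<n\}\le e^n\,\mathbb Ee^{-D(v,v')}\le\big(en(2/m)^q\big)^n\le\frac1{800K}.$$

Join distinct $v,v'$ if $D(v,v')<n$ or $D(v',v)<n$. The estimate also counts the case $v=v'$, so the average degree plus one is at most $|\Gamma|^n/(400K)$. By Turán's theorem there is an independent set $v^1,\dots,v^{400K}$.

Let $h=1/(4m\sqrt q)$. Form $X^{k,-}$ from the tokens $2hv_1^k,\dots,2hv_n^k$, repeating each at least $\lfloor N/n\rfloor\ge N/(2n)$ times. Let $X^{k,+}$ be its translate by $he_1$. Conditions (a) and (b) hold by construction.

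Distinct sequences with the same sign have $\operatorname{Ch}^2\ge4h^2\cdot n/(2n)\ge h^2$. For opposite signs, any two tokens differ by an odd multiple of $h$ in the first coordinate. This proves (c).

Finally, $h\asymp(nK^{1/n})^{-1/q}\asymp\varepsilon_{N,K}$. Indeed, $n\asymp\min\{N,\log K\}$, and if $n<N$ then both $K^{1/n}$ and $K^{1/N}$ lie in $[1,e]$. ∎

**Theorem 5.2.** *Let $d\ge q+3$ and $\gamma\ge1$. Let $\mathbb U$ be any $\gamma$-stable action set containing $\mathbb U_\gamma$. If $T\ge CK^6$, then*

$$\mathfrak R\asymp\min\{1,\gamma^T\varepsilon_{N,K}\},\qquad\mathfrak R_0\asymp\min\{1,\gamma^T\varepsilon_{N,K}\}^2 .$$

*The noiseless lower bound also holds for predictors that are not Transformers.*

*Proof.* Theorem 3.3 gives the upper bounds. For the lower bounds, take the sequences of Lemma 5.1, and put $\alpha=\min\{1,\gamma^Th\}$ and $b=\alpha/100$.

**Step 1: Every sign pattern is attained with margin $b$.** We have $\varepsilon_{N,K}\ge cK^{-1/3}$. This follows from (1.1) if $3\le Nq\le5$, and otherwise from $\varepsilon_{N,K}\ge K^{-1/6}/\log K$. With $M=800K$, the depth in Theorem 4.2 therefore satisfies

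$$T_0\log(1/h)=O(K^{17/3}\log^4K).$$

So $T_0\log(1/h)\le T$ if the constant in the hypothesis is large enough. Writing $s=T_0/T<1$, we obtain

$$\gamma^{T-T_0}h=(\gamma^Th)^{1-s}h^s\ge\alpha/e\ge32b .$$

Append $T-T_0$ layers $\xi\mapsto\sigma(\gamma'\xi)$, where $\gamma'=(32b/h)^{1/(T-T_0)}\le\gamma$. The outputs become exactly $[\pm b]$, with any prescribed signs.

**Step 2: General labels.** Draw $\omega$ uniformly from $\{\pm1\}^{400K}$. Let $\mathbb P_\omega$ be uniform on the $800K$ examples $(X^{k,\pm},[\pm\omega_k])$. By Step 1 and (2.1),

$$\min_{\underline U}V(\mathbb P_\omega,\underline U)\le(1-b)^2\le1-b .$$

For a learned trajectory $\widehat U$, let $\Delta_k$ be the mean $z$-coordinate of $F_{\widehat U}(X^{k,+})-F_{\widehat U}(X^{k,-})$. Stability gives $|\Delta_k|\le\min\{2,\gamma^Th\}\le2\alpha$. Expand the square in (2.1) and drop the squared norm of the output. This gives

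$$V(\mathbb P_\omega,\widehat U)\ge1-\frac1{400K}\sum_k\omega_k\Delta_k .$$

At most $K$ indices $k$ occur in the sample. Given the sample and the randomness of the rule, the other signs are uniform and contribute zero in expectation. Hence

$$\mathbb EV(\mathbb P_\omega,\widehat U)\ge1-\alpha/200=1-b/2 .$$

For some $\omega$, the expected excess risk is therefore at least $b/2$.

**Step 3: Noiseless labels.** Replace the labels by $[\pm\omega_kb]$. By Step 1, these laws are noiseless. At an input from an unseen pair, the label is equally likely to be either of two measures at distance $2b$. By the triangle inequality, any prediction then has expected squared loss at least $b^2$. At least half of the pairs are unseen, so the expected risk is at least $b^2/2$ for some $\omega$. ∎

**Remark 5.3 (Comparison with [1]).** In the notation of [1, Theorem 4.4], the bound there contains terms of order $1/n$, $\sqrt{|\mathbb X_n|}/\ell$ and $\binom{\ell+|\mathbb X_n|-1}{\ell}/\sqrt K$, where $|\mathbb X_n|\ge cNn^d$. The binomial coefficient is at least $2^{\min\{\ell,|\mathbb X_n|-1\}}$. Making all three terms at most a small $\varepsilon$ thus requires

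$$\log K\ge c\sqrt N\,\varepsilon^{-d/2-1}.$$

At $\gamma=1$, Theorem 3.3 improves this in two ways. The rate is $K^{-1/(Nq)}$ for fixed $N$, and it stops deteriorating at $(\log K)^{-1/q}$ once $N\ge\log K$.

Theorem 5.2 shows that the remaining cost is necessary. Uniformly over depth and length, the sample complexity of $\mathbb U_1$ is $\exp(\Theta(\varepsilon^{-q}))$. In particular, no bound of the form $\operatorname{poly}(N,\log T)K^{-a}$ with $a>0$ is valid, as one sees by taking $N=\lceil\log K\rceil$ and $T=\lceil CK^6\rceil$.

A standard parameter count shows that the theorem needs both $\gamma\ge1$ and a depth growing polynomially in $K$.

**Proposition 5.4.** *Let $\mathbb U$ be $\gamma$-stable. If $0<\gamma<1$, then $\mathfrak R\le C'K^{-1/2}$. If $\gamma=1$, then $\mathfrak R\le C'\sqrt{T\log(2T)/K}$. Here $C'$ does not depend on $N,K,T$.*

*Proof.* On a compact action set, a layer is $L_f$-Lipschitz in its weights, uniformly in $N$ and in the input [1, proof of Lemma 4.1]. Hence

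$$\sup_X\|F_{\underline U}(X)-F_{\underline U'}(X)\|\le L_f\sum_{s=0}^{T-1}\gamma^s\,|U_{T-1-s}-U'_{T-1-s}| .$$

If $\gamma=1$, cover each layer at radius $\delta/T$. This gives an $O(\delta)$-cover of logarithmic size $O(T\log(2T/\delta))$.

If $\gamma<1$, cover layer $T-1-s$ at radius $\delta\gamma^{-s/2}$. One ball suffices for all but $O(\log(2/\delta))$ layers. This gives an $O(\delta)$-cover of logarithmic size $O(\log^2(2/\delta))$.

Dudley's entropy integral now yields both bounds for the empirical minimizer. ∎

## 6. Consequences for Distributionally Robust Training

Identify a law of $(X,Y)$ with the law of $(\mu_X,\mu_Y)$. Let $\mathcal W_1$ be the Wasserstein distance between laws on pairs of measures, with ground metric the sum of the two $W_{2,\lambda}$ distances. The robust objective of [1, Section 5] is

$$V_\rho(\underline U)=\sup\{V(P,\underline U):\mathcal W_1(P,\mathbb P_K)\le\rho\}.$$

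For $\mathbb U=\mathbb U_1$, Lemma 2.1 and [1, Lemma 2.5] show that $V(\cdot,\underline U)$ is Lipschitz for $\mathcal W_1$ with constant $L=2\sqrt{4d+\lambda}$. Thus

$$V(\mathbb P_K,\underline U)\le V_\rho(\underline U)\le V(\mathbb P_K,\underline U)+L\rho .\tag{6.1}$$

For loss classes of controlled complexity, Gao [7] obtains guarantees with radii of order $K^{-1/2}$. No such radius suffices here.

**Corollary 6.1.** *Let $\mathbb U=\mathbb U_1$, $d\ge q+3$ and $T\ge CK^6$.*

*(i) If $\rho\le\varepsilon_{N,K}/L$, a minimizer of $V_\rho$ attains the minimax rate $\varepsilon_{N,K}$.*

*(ii) There is a law $\mathbb P$ such that, almost surely, some $\underline U\in\mathbb U_1^T$ satisfies $V(\mathbb P,\underline U)>V_\rho(\underline U)$ for every $\rho\le c\varepsilon_{N,K}/L$.*

*Proof.* **Part (i).** By (6.1), a robust minimizer minimizes $V(\mathbb P_K,\cdot)$ up to an error $L\rho$. Apply Theorem 3.3.

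**Part (ii).** Let the input be uniform on the $800K$ sequences of Lemma 5.1, with every label equal to $[1]$. Put $b=h/32$. Use Theorem 4.2, padded with identity layers, to send the sampled inputs to $[b]$ and all others to $[-b]$. Then

$$V(\mathbb P,\underline U)-V(\mathbb P_K,\underline U)\ge\tfrac{799}{800}\big((1+b)^2-(1-b)^2\big)>3b .$$

The claim follows from (6.1). ∎

## 7. Conclusion

For deep Transformers of fixed width, the product of the stability constant $\gamma^T$ and the scale $\varepsilon_{N,K}$, truncated at one, is the minimax excess risk. The quantization terms of [1] can be improved substantially. The exponential sample requirement for long sequences cannot be removed, even when every layer is non-expansive and attention only computes a mean.

The result has three limitations. It concerns worst-case data laws. The construction uses three spare coordinates, so for inputs filling all of $\mathrm S$ we obtain the upper bound with $q=d$ and the lower bound with $q=d-3$. Finally, the depth $CK^6$ is not optimized: for $\gamma=1$ and long sequences, Proposition 5.4 only forces a depth of order $K$ up to logarithmic factors.
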